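# The Exact Privacy Threshold for Tracking Nash Equilibria in Online Distributed Aggregative Games With Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a privacy budget is needed to track the Nash equilibrium of an online aggregative game whose costs are driven by a dynamical system. The agents communicate over a time-varying unbalanced graph with time-varying, non-identical delays. Their messages and actions must satisfy pure $\epsilon$-differential privacy over an infinite horizon. For a linear system with entropy $h$ and largest growth exponent $\Lambda$, we prove that the threshold for tracking in the $q$-th moment is
$$\epsilon_q^*=\frac h2+q\Lambda+\sqrt{\frac{h^2}{4}+q^2\Lambda^2}.$$
Above $\epsilon_2^*$, a distributed algorithm has dynamic regret $O(1+\omega^2T)$, where $\omega$ bounds the disturbances. Below it, every private algorithm has exponentially large regret. The threshold does not depend on the delays, and the budgets of agents who observe the same system add up exactly. The same formula governs private stabilization of unstable plants. For continuous dynamics on a compact set, sublinear regret is possible if and only if the budget is at least the topological entropy.

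## I. Introduction

Aggregative games model markets, power grids and congested networks, in which an agent's cost depends on its own action and on an average of all actions. Their equilibria can be computed without a coordinator [2], and the messages can be made differentially private [3], [4].

In the online setting the equilibrium moves. Odeyomi, Ogunfunmi and Laba [1] asked how to track it privately over an unbalanced graph with time-varying communication and feedback delays. They protect the replacement of one cost function, which is event-level privacy [5]. Their privacy bound is a sum over rounds, and they give no lower bound. Since independently drawn costs force linear regret, some restriction on the motion is needed. This leaves a basic question: *which moving equilibria can be tracked forever on a fixed privacy budget?*

Recent private online algorithms compete with a fixed action [6] or with an action that switches rarely [7]. These guarantees do not cover an equilibrium that moves in every round, as it does under the sinusoidal prices of [1]. Without privacy, such motion is handled by a dynamical model [8], [9]. We take that approach here.

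The analogous question for bandwidth is answered by the data-rate theorem, which compares the rate with the entropy of the system [10]–[12]. Over noisy channels, moments of the error are governed by anytime capacity [13]. Information bounds for pure privacy [15], combined with an entropy balance [10], [14], show that the budget must be at least of order $h$. They give neither sufficiency nor the threshold for moments. Work on private filtering and dynamic games [16], [17] studies the cost of added noise. To our knowledge, no exact feasibility threshold was known.

Our contributions are as follows:

- We give a distributed algorithm that tracks the equilibrium whenever the budget exceeds $\epsilon_q^*$. It tolerates disturbances, partial observations and arbitrary bounded delays (Theorems 1 and 3).
- We prove the matching converse, which holds even with a trusted coordinator and no delays (Theorem 2). A scalar system with growth factor $a>1$ needs budget $\frac{5+\sqrt{17}}2\ln a$ for mean-square tracking, although it needs bandwidth only $\ln a$.
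- We characterize sublinear regret for all continuous dynamics on compact sets (Theorem 4), and obtain the threshold for private stabilization (Corollary 1).

Several ingredients are borrowed. The zooming quantizer is due to Brockett and Liberzon [18]. Our selection rule builds on the exponential mechanism [19] and on distance-based private selection [20], [21]. The converse extends the packing argument [22]. The new steps are a graded selection rule that avoids the usual factor-two loss in $\epsilon$, an optimal balance between zooming in and out, and a converse that exploits causality.

Sections II and III set up the problem. Section IV presents the algorithm, Section V the results and Section VI examples. Section VII concludes, and the proofs are in the appendices.

**Table I. Comparison with related work**

| Work | Target | Constraint | Guarantee |
|---|---|---|---|
| [3], [4] | fixed equilibrium | privacy | convergence bounds |
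| [1] | moving equilibrium | privacy, delays | regret upper bound |
| [6], [7] | fixed or switching action | privacy | regret bounds |
| [10]–[13] | dynamical system | channel | thresholds |
| This paper | equilibrium driven by a dynamical system | privacy, delays | exact thresholds |

## II. Preliminaries

### A. Notations

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $s_+=\max\{s,0\}$. If a matrix $A$ has eigenvalues $z_p$, counted with multiplicity, put
$$h=\sum_p(\ln|z_p|)_+,\qquad \Lambda=\max_p(\ln|z_p|)_+,$$
$$\epsilon_q^*(A)=\frac h2+q\Lambda+\sqrt{\frac{h^2}4+q^2\Lambda^2}.\tag{1}$$
A pair $(A,C)$ is *detectable* if $\ker C$ contains no complex eigenvector of $A$ whose eigenvalue has modulus at least one.

Let $\varphi$ be a continuous map of a compact metric space into itself. Let $S(n,r)$ be the least number of orbits such that every orbit stays within distance $r$ of one of them for $n$ steps. The *topological entropy* is
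$$h_{\rm top}(\varphi)=\lim_{r\to0}\limsup_{n\to\infty}\frac1n\ln S(n,r).$$
The variational principle [24] states that it equals the supremum of
$$\inf_T\frac1T\,\mathrm{Ent}\big(P(\theta),\dots,P(\varphi^{T-1}\theta)\big)$$
over invariant laws of $\theta$ and finite-valued Borel maps $P$. Here Ent is Shannon entropy.

### B. Graph Theory

The agents $\mathcal V=\{1,\dots,V\}$ communicate over directed graphs $\mathcal G(t)=(\mathcal V,\mathcal E(t))$. They have identifiers and broadcast their messages. They need not know their out-degrees.

## III. Problem Formulation

In round $t=0,1,\dots$, agent $i$ chooses $x_i(t)\in\mathbb R^m$. Its cost is $F_i(x_i,\Psi(x);y_i(t))$, where $\Psi(x)=\frac1V\sum_j\psi_j(x_j)$. The functions $F_i,\psi_i$ are public, and the parameter vector $y_i(t)$ is private. Write $f_{i,t}(x)$ for this cost as a function of the whole action profile.

**Definition 1:** Let $x^*(y)$ be the Nash equilibrium for parameters $y$, and let $x^*(t)=x^*(y(t))$. As in [1], the dynamic regret is
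$$R(T)=\sum_{t<T}\sum_i\big[f_{i,t}(x_i(t),x^*_{-i}(t))-f_{i,t}(x^*(t))\big].$$

### A. Necessary Assumptions

**Assumption 1:** For every $k$, the union of the graphs in rounds $kB,\dots,(k+1)B-1$ is strongly connected.

**Assumption 2:** The pseudogradient $(\nabla_{x_i}f_{i,t})_i$ is $\mu$-strongly monotone in $x$ and $G$-Lipschitz in $(x,y)$.

Thus $x^*(y)$ is unique and $(G/\mu)$-Lipschitz. Each cost is $\mu$-strongly convex and $G$-smooth in the agent's own action, so
$$\frac\mu2\sum_{t<T}\|x(t)-x^*(t)\|^2\le R(T)\le\frac G2\sum_{t<T}\|x(t)-x^*(t)\|^2.\tag{2}$$

**Assumption 3** (for lower bounds only)**:** There is $\mu'>0$ with $\|x^*(y)-x^*(y')\|\ge\mu'\|y-y'\|$ for all $y,y'$.

**Assumption 4:** The agents are partitioned into groups. The parameters of the agents $i$ in group $g$ satisfy
$$\theta_g(t+1)=A_g\theta_g(t)+w_g(t),\qquad y_i(t)=C_i\theta_g(t)+w_i'(t).$$
The initial state and the disturbances are arbitrary subject to $\|\theta_g(0)\|\le1$ and $\|w_g(t)\|,\|w_i'(t)\|\le\omega$. The matrices and $\omega$ are public. The pair $(A_g^d,C_i)$ is detectable for every integer $d\ge1$.

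**Remark 1:** Singleton groups describe separate environments, and a single group describes a common one. The last condition holds if $C_i$ is injective. It also holds if $(A_g,C_i)$ is detectable and no ratio of distinct eigenvalues of modulus at least one is a root of unity. A similar condition arises in intermittent Kalman filtering [23].

### B. Differential Privacy

**Definition 2:** Two parameter sequences are *$i$-adjacent* if they differ only in $y_i(t)$ for one $t$. They need not satisfy Assumption 4.

**Definition 3:** Let $\mathcal A(y)$ consist of all messages and actions over the infinite horizon. The algorithm is *private with budgets* $\epsilon_1,\dots,\epsilon_V>0$ if
$$\mathbb P[\mathcal A(y)\in S]\le e^{\epsilon_i}\,\mathbb P[\mathcal A(y')\in S]$$
for every $i$, all $i$-adjacent $y,y'$ and every event $S$.

Write $\epsilon_g=\sum_{i\in g}\epsilon_i$. Replacing the data of group $g$ in $k$ rounds changes probabilities by a factor of at most $e^{\epsilon_gk}$. All algorithms are *causal*: the law of the output through round $t$ depends only on the data through round $t$.

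### C. Communication and Feedback Delays

**Assumption 5:** A message from $j$ to $i$ sent in round $t$ arrives after $\tau_{ij}(t)\le\tilde\tau$ rounds. Agent $i$ learns $y_i(t)$ at the end of round $t+\tau_i(t)$, where $\tau_i(t)\le\tilde\tau$. The graphs and delays do not depend on the data. The agents know $V$, $B$ and $\tilde\tau$.

Suppose that agents relay time-stamped messages. The set of agents holding a given message grows every $2B+\tilde\tau+1$ rounds until it is complete. Every message therefore reaches everyone within $\Delta=V(2B+\tilde\tau+1)$ rounds.

## IV. Algorithm Design

The agents maintain a public box intended to contain the state. After each block of $n$ rounds, each member of the group privately selects a *move* that enlarges or refines the box.

### A. A Graded Selection Rule

Fix $\epsilon_0>0$, an integer $J\ge1$, and $\gamma,\varrho>0$. The rule uses the following objects:

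- Nonempty sets $\mathcal C_v$ of words of length $n$, indexed by labels $v$. Words from different sets agree in at most $\gamma^2n$ positions.
- Disjoint finite output sets $\mathcal U_0,\dots,\mathcal U_J$, with union $\mathcal U$ and $|\mathcal U_J|=1$.
- An *intended output* $u_j(v)\in\mathcal U_j$ for every label $v$ and grade $j$.

For a word $Y$, let $d_v$ be its Hamming distance from $\mathcal C_v$, and let $d=\min_vd_v$. For $u\in\mathcal U_j$, let $d_u=\min\{d_v:u_j(v)=u\}$, with $\min\emptyset=\infty$. Put $\sigma(s)=1/(1+e^{-\epsilon_0s})$ and $R_j=\varrho n(j+1)/J$. The rule selects $u\in\mathcal U_j$ with probability proportional to
$$W(u)=\min\{\sigma(R_j-d_u),\ \sigma(d-R_{j-1})\}.\tag{3}$$
The first entry is omitted when $j=J$, and the second when $j=0$. A word farther from all the sets thus tends to produce a higher grade, which will mean a smaller move.

### B. Boxes and Moves

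Fix $q>0$ and a group with $\epsilon_g>\epsilon_q^*(A_g)$. We drop the subscript $g$ from $A_g$ and $\theta_g$.

The stable part of $\theta$ is estimated by zero. Let $\theta^{\rm u}\in\mathbb R^N$ be the remaining part. If $N=0$, nothing is sent. Otherwise choose coordinates in which $A$ is block diagonal on $\mathbb R^N$, with one block for each eigenvalue modulus. Let $e^{\lambda_p}\ge1$ be the modulus belonging to coordinate $p$.

For a small $\eta\in(0,1)$, define
$$a_p=\frac{\lambda_p+2\eta}{1-\eta},\qquad H=\sum_pa_p,\qquad\alpha=q\max_pa_p.$$
Define $\beta>1$ and $\bar\epsilon$ by
$$\alpha\beta=H+\alpha/\beta,\qquad\bar\epsilon=\alpha(1+\beta).\tag{4}$$
Then $\bar\epsilon\to\epsilon_q^*(A)$ as $\eta\to0$. Fix $\eta$ so that $\bar\epsilon<\epsilon_g$ and every stable eigenvalue has modulus below $e^{-\eta}$. Fix $J\ge2$ so large that
$$\frac{\bar\epsilon}J<\alpha\eta,\qquad\frac{2\bar\epsilon}J<\frac\alpha\beta,\qquad\frac1{1+\beta}<\frac{1-J^{-2}}2.\tag{5}$$

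The *depth* of a vector $\xi$ is
$$D(\xi)=\max_p\frac{\ln|\xi_p|}{a_pn}.$$
The box with center $c$ and level $\ell$ is $\{\xi:D(\xi-c)\le\ell\}$. The *excess* of a point $\xi$ is $b=(D(\xi-c)-\ell)_+$.

Agent $i$ has share $\pi=\epsilon_i/\epsilon_g$. Its moves of grade $j$ are the triples $(j,\kappa,z)$ with $\kappa\in\{0,\dots,J-j\}$ and $z\in\mathbb Z^N$, restricted as follows. Put
$$r=\frac{\pi\beta\kappa}J,\qquad f=\frac{\pi(J-j-\kappa)}J.$$
We require $|z_p|\le e^{a_pnf}$ for all $p$, and $z=0$ if $f=0$. The move zooms out by $r$ and then in by $f$:
$$\ell'=\ell+r-f,\qquad c'_p=c_p+z_pe^{a_pn\ell'}.\tag{6}$$
There are at most $3^Ne^{Hnf}$ moves with a given $(j,\kappa)$, and exactly one move of grade $J$.

For a point $v$ with excess $b$, the intended move $u_j(v)$ has
$$\kappa=\min\Big\{\Big\lceil \frac{Jb}{\pi\beta}\Big\rceil,\ J-j\Big\}.$$
If $f>0$, then $z_p$ is $(v_p-c_p)e^{-a_pn\ell'}$ rounded toward zero. In that case $r\ge b$, so the move is admissible and the new box contains $v$.

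### C. The Algorithm

Block $k$ consists of rounds $kn,\dots,(k+1)n-1$, where $n>(V+1)\Delta$. Put
$$s(t)=\omega+e^{-\eta t},\qquad\xi_k=\frac{\theta^{\rm u}(kn)}{Ms(kn)},\qquad\tilde A_k=\frac{s(kn)}{s((k+1)n)}A^n.$$

We use grids of cubes of side $\varsigma=e^{-n\max_pa_p}$. The *core* of a cube is the concentric closed cube of side $(1-\delta)\varsigma$, where $\delta=e^{-\bar\epsilon n}/N$. The remaining constants are chosen in this order: $n$ large, $\nu>0$ small, and $M$ large. Appendices C and D specify them.

**Algorithm 1: Private tracking for one group**

Start with $c=0$ and $\ell=0$, and use the estimate $\hat\theta=0$ in block $0$. For $k=0,1,\dots$, do the following during block $k+1$.

1. Set $c_k=c$. In round $t$, every agent computes $\hat\theta(t)=Ms(kn)A^{t-kn}c_k$ and $\hat y_i(t)=C_i\hat\theta(t)$. Using these estimates for all groups, it plays its component of $x^*(\hat y(t))$.
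2. The members of the group take turns, $\Delta$ rounds apart, starting $\Delta$ rounds into the block. Member $i$ performs Steps 3–5.
3. Form the word $Y=\big(y_i(kn+t)/(Ms(kn))\big)_{0\le t<n}$.
4. Secretly draw a uniformly shifted grid. For each cube, with center $v$, let $\mathcal C_v$ consist of the words $Y'$ for which some $\xi$ in the core satisfies $\|Y'_t-C_iA^t\xi\|\le\nu$ for all $t<n$.
5. Select a move by (3), with $\epsilon_0=\pi\bar\epsilon$, $\varrho=1/(1+\beta)$ and $\gamma=1/J$. Relay it to all agents, who apply (6).
6. After the last turn, everyone sets $c\leftarrow\tilde A_kc$ and $\ell\leftarrow\max\{\ell+1-\eta,0\}$.

Step 2 ensures that all feedback and all earlier moves arrive before they are needed. Step 4 makes it unlikely that the state lies near the boundary of a cube. Only Step 5 releases information about the data.

## V. Theoretical Results

### A. Regret Analysis

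**Lemma 1:** Fix $\epsilon_0,J,\gamma,\varrho$ with $\varrho<(1-\gamma^2)/2$. Suppose that $|\mathcal U|e^{-\epsilon_0n(1-2\gamma-\varrho)}\to0$ as $n\to\infty$. Then rule (3) is $(\epsilon_0+o(1))$-differentially private, uniformly over the sets $\mathcal C_v$ and the maps $u_j$. If $Y\in\mathcal C_v$, then
$$\mathbb P[u_j(v)]\le e^{-\epsilon_0\varrho nj/J},\tag{7}$$
$$\mathbb P[u]\le e^{-\epsilon_0n(1-\gamma^2-\varrho(j+1)/J)}\quad\text{for }u\in\mathcal U_j\setminus\{u_j(v)\}.\tag{8}$$

**Proof:** See Appendix A.

**Lemma 2:** For all large $n$ there is $K_n$ such that
$$\|\xi\|_\infty\le K_n\max_{t\in S}\|C_iA^t\xi\|$$
for every member $i$, every $\xi\in\mathbb R^N$, and every $S\subseteq\{0,\dots,n-1\}$ with $|S|\ge n/J^2$.

**Proof:** See Appendix B.

For a point $\xi$ with excess $b$, define
$$\Phi(\xi)=\ell+(1+1/\beta)b,\qquad L(\xi)=e^{\alpha n\Phi(\xi)}.$$
The term $b/\beta$ accounts for the time needed to zoom out far enough to recover the point.

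**Lemma 3:** Let $L$ and $L'$ be the values of $L(\xi_k)$ before and after a turn with share $\pi$. Conditionally on everything before the turn,
$$\mathbb EL'\le K_1e^{-\pi n(\alpha-\bar\epsilon/J)}L,$$
where $K_1\ge1$ does not depend on $n$.

**Proof:** See Appendix C.

**Theorem 1:** Let Assumptions 1, 2, 4 and 5 hold, and let $\epsilon_g>\epsilon_q^*(A_g)$ for every group. There are $K,\eta>0$, independent of $t$ and $\omega$, such that Algorithm 1 satisfies
$$\mathbb E\|x(t)-x^*(t)\|^q\le K(\omega+e^{-\eta t})^q$$
for all admissible initial states, disturbances, graphs and delays. In particular, for $q=2$,
$$\mathbb ER(T)=O(1+\omega^2T).$$

**Proof:** See Appendix D.

**Theorem 2:** Let Assumptions 2–4 hold, and let $\epsilon_g<\epsilon_q^*(A_g)$ for some group. Draw $\theta_g(0)$ uniformly from the unit ball of the spectral subspace of $A_g$ for eigenvalues of modulus greater than one. Set the other initial states and all disturbances to zero. Every causal private algorithm satisfies
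$$\limsup_{t\to\infty}\frac1t\ln\mathbb E\|x(t)-x^*(t)\|^q>0.$$
For $q=2$, its expected regret is therefore exponential in $T$ for infinitely many $T$. If also $\epsilon_g<h(A_g)$, its tracking error is not bounded in probability.

**Proof:** See Appendix E.

**Remark 2:** For $\Lambda>0$, the threshold can be written as
$$\epsilon_q^*=\min_{\beta>0}\max\{h+q\Lambda(1+1/\beta),\ q\Lambda(1+\beta)\}.$$
The first term pays for zooming into a wrong box. The second pays for zooming out needlessly. As $q\to0$, the threshold tends to $h$, so $h$ is the threshold for boundedness in probability. Bounded delays affect the constant $K$ but not the threshold.

### B. Privacy Analysis

**Theorem 3:** For large $n$, Algorithm 1 is private with budgets $\epsilon_1,\dots,\epsilon_V$ over the infinite horizon.

**Proof:** See Appendix F.

**Remark 3:** Definition 3 hides what is peculiar to one round. It does not hide a state that can be inferred from the other rounds. Theorems 1 and 2 quantify how well such a state can be disclosed under this definition.

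### C. Compact Environments and Unstable Plants

The next result keeps all parameters and equilibria bounded, as in [1].

**Theorem 4:** Let Assumptions 1–3 and 5 hold. Suppose that $y_i(t)=\varphi_g^t(\theta_g)$ for all $i\in g$, where $\varphi_g$ is a public continuous map of a compact Euclidean set into itself. A private algorithm with $\sup_\theta\mathbb ER(T)=o(T)$ exists if and only if
$$\epsilon_g\ge h_{\rm top}(\varphi_g)\quad\text{for every group }g.$$

**Proof:** See Appendix G.

**Corollary 1:** Under Assumptions 1, 4 and 5, consider one group and add a control term $B_0u(t)$ to the state equation. Let $(A,B_0)$ be stabilizable. The agents send private messages from countable alphabets, and $u(t)$ is a function of past messages. Then $\sup_t\mathbb E\|\theta(t)\|^q$ can be bounded uniformly over initial states and disturbances if $\sum_i\epsilon_i>\epsilon_q^*(A)$. It cannot be if $\sum_i\epsilon_i<\epsilon_q^*(A)$.

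**Proof:** See Appendix H.

## VI. Examples

Consider the Nash–Cournot game of [1] without its box constraints. Firm $i$ has cost $(y_i-850+\sum_jx_j)x_i$, and
$$x_i^*(y)=\frac{850+\sum_jy_j}{V+1}-y_i.$$
Assumptions 2 and 3 hold. Give each firm a total budget of $0.2$. The following conclusions come from the theorems, without simulation.

*Seasonal prices.* Let $y_i(t)$ be a constant plus a sinusoid of angular frequency $1/6$, with unknown phase and unknown bounded coefficients. The eigenvalues are $1$ and $e^{\pm\mathrm i/6}$, so $\epsilon_2^*=0$. The expected regret is bounded, although the path length of the equilibrium grows linearly.

*Growing prices.* If prices grow by 5% per round, then
$$\epsilon_2^*=\frac{5+\sqrt{17}}2\ln1.05\approx0.223.$$
If only one firm observes this trend, the expected regret is exponential. If two firms observe it, the expected regret can be kept bounded.

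*Chaotic prices.* The map $\theta\mapsto4\theta(1-\theta)$ on $[0,1]$ has topological entropy $\ln2\approx0.693$. Four firms observing it can achieve sublinear regret. Three cannot.

## VII. Conclusion

We determined the privacy budget at which tracking a model-driven Nash equilibrium becomes possible. It is set by the entropy and the largest growth exponent of the environment. Decentralization and bounded delays do not raise it.

The results concern pure privacy, arbitrary replacement of one observation, and a known model. The constants may be very large, and we make no claim of computational efficiency. The boundary case $\epsilon_g=\epsilon_q^*$ and the case of agents who observe overlapping parts of the state remain open.

## Appendix A: Proof of Lemma 1

Changing one entry of $Y$ changes each finite distance by at most one. Since $\ln\sigma$ is $\epsilon_0$-Lipschitz, each weight changes by a factor of at most $e^{\epsilon_0}$. It therefore suffices for privacy to prove that
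$$1\le Z:=\sum_uW(u)\le1+o(1)$$
uniformly in $Y$.

Choose $v$ with $d_v=d$. Put $p_j=\sigma(R_j-d)$ for $0\le j<J$, with $p_{-1}=0$ and $p_J=1$. Since $\sigma(-s)=1-\sigma(s)$,
$$W(u_j(v))=\min\{p_j,1-p_{j-1}\}=p_j-p_{j-1}+\min\{p_{j-1},1-p_j\}.$$
The differences sum to one. The last term vanishes for $j=0$ and $j=J$. Otherwise it is at most $e^{-\epsilon_0\varrho n/(2J)}$, because $\sigma(s)\le e^{\epsilon_0s}$ and $R_j-R_{j-1}=\varrho n/J$. The intended outputs of $v$ thus have total weight between $1$ and $1+o(1)$.

For $v'\ne v$, we have $d_{v'}+d_v\ge(1-\gamma^2)n$. Hence $d_{v'}\ge(1-\gamma^2)n/2$.

Fewer than $l=\lceil1/\gamma\rceil$ labels have $d_{v'}\le(1-2\gamma)n$, by the usual Johnson argument. Indeed, $l$ such labels would give $l$ sets of positions of size at least $2\gamma n$, with pairwise intersections of size at most $\gamma^2n$. Their union would have size at least
$$2\gamma nl-\binom l2\gamma^2n\ge\frac{3n}2,$$
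which is impossible.

The remaining outputs all have grade below $J$. Their total weight is therefore at most
$$Jl\,e^{-\epsilon_0n((1-\gamma^2)/2-\varrho)}+|\mathcal U|e^{-\epsilon_0n(1-2\gamma-\varrho)}=o(1).$$
This proves the bound on $Z$.

If $Y\in\mathcal C_v$, then $d=0$, and $d_u\ge(1-\gamma^2)n$ for every unintended output $u$. Now (7) and (8) follow from (3) and $Z\ge1$. ∎

## Appendix B: Proof of Lemma 2

Work in $\mathbb R^N$, where $A$ is invertible. Suppose that $C_iA^t\xi=0$ for all $t\in S$. Set $S_0=S$ and $\mathcal K_0=\ker C_i$. We construct sets $S_l$ and subspaces $\mathcal K_l$ such that $A^t\xi\in\mathcal K_l$ for all $t\in S_l$.

If $|S_l|\ge2$, some positive difference $d$ occurs in at least $|S_l|^2/(4n)$ pairs from $S_l$. Set
$$S_{l+1}=\{t\in S_l:t+d\in S_l\},\qquad\mathcal K_{l+1}=\mathcal K_l\cap A^{-d}\mathcal K_l.$$
For large $n$, this can be done $N$ times, and $S_N$ is nonempty.

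If $\mathcal K_{l+1}=\mathcal K_l$, then $\mathcal K_l$ is an $A^d$-invariant subspace of $\ker C_i$. It is then zero by detectability. Otherwise the dimension drops. Hence $\mathcal K_N=\{0\}$, and $\xi=0$.

Thus $\max_{t\in S}\|C_iA^t\xi\|$ is a norm in $\xi$. There are finitely many pairs $(i,S)$, so one constant $K_n$ serves for all of them. ∎

## Appendix C: Proof of Lemma 3

**1. Choice of constants.** Choose $\nu$ with $2K_n\nu<\delta\varsigma$. Distinct cores are at sup-distance at least $\delta\varsigma$. If words from two different sets $\mathcal C_v$ agreed in $n/J^2$ or more positions, Lemma 2 would put their cores within $2K_n\nu$ of each other. So the sets have the separation required by rule (3).

Also $|\mathcal U|\le(J+1)^23^Ne^{\pi Hn}$. By (4) and (5),
$$\epsilon_0(1-2\gamma-\varrho)=\pi(H+\alpha/\beta-2\bar\epsilon/J)>\pi H.$$
Together with the last condition in (5), this shows that Lemma 1 applies.

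The stable part of $\theta(t)$ is $O(s(t))$. Disturbances within one block contribute at most a constant, depending on $n$, times $\omega$. We can therefore choose $M$, independently of $\omega$, so that for all $k$ and all $t<n$,
$$\|Y_t-C_iA^t\xi_k\|\le\nu,\qquad\|\xi_{k+1}-\tilde A_k\xi_k\|_\infty\le1,\qquad\|\xi_0\|_\infty\le1.\tag{9}$$

**2. Small displacements.** Put $\zeta=\ln2/(n\min_pa_p)$ and $K_0=e^{2\alpha n\zeta}$. The constant $K_0$ does not depend on $n$. We have
$$D(\xi+\xi')\le\max\{D(\xi),D(\xi')\}+\zeta.\tag{10}$$
Since $1+1/\beta\le2$, it follows that
$$D(\xi-\xi')\le\ell\quad\Longrightarrow\quad L(\xi')\le K_0L(\xi).\tag{11}$$

Let $v$ be the center of the cube containing $\xi_k$. Then $D(v-\xi_k)\le-1$. The level is at least $-1$ throughout the turns, because it starts nonnegative and the shares sum to one. By (11), we may replace $\xi_k$ by $v$ both before and after the move, at a total cost of $K_0^2$. Below, $b$, $\Phi$ and $L$ refer to $v$.

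For a move of grade $j$, write $\chi=1-j/J$. Then
$$f+r/\beta=\pi\chi.\tag{12}$$

**3. Intended moves.** If $f>0$, then $r\ge b$ and the new excess is zero. If $f=0$, the new excess is $(b-r)_+$. In both cases (12) gives
$$\Phi'=\ell+(1+1/\beta)\max\{b,r\}-\pi\chi.$$
Since $r\le b+\pi\beta/J$,
$$\Phi'\le\Phi-\pi\chi+\pi(1+\beta)/J.\tag{13}$$

**4. Arbitrary moves.** Every move has $D(c'-c)\le\ell+r$. By (10), the new excess is at most $b+f+\zeta$. Hence
$$L'\le K_0e^{\alpha n(r+f/\beta)}L.\tag{14}$$

**5. Expectation.** Suppose first that $\xi_k$ lies in the core of its cube. Then $Y\in\mathcal C_v$ by (9).

Since $\epsilon_0\varrho=\pi\alpha$, inequality (7) bounds the probability of the intended move of grade $j$ by $e^{-\pi\alpha n(1-\chi)}$. By (13), its contribution to $\mathbb EL'/L$ is at most $e^{-\pi n(\alpha-\bar\epsilon/J)}$.

Now consider the unintended moves with a given $(j,\kappa)$. By (4) and (12),
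$$Hf+\alpha(r+f/\beta)=\alpha\beta(f+r/\beta)=\pi(\bar\epsilon-\alpha)\chi.$$
Combine their number with (8) and (14). Their total contribution is at most $3^NK_0e^{\pi nQ}$, where
$$\begin{aligned}Q&=(\bar\epsilon-\alpha)\chi-\bar\epsilon+\alpha(1-\chi)+\frac\alpha J+\frac{\bar\epsilon}{J^2}\\&=-\alpha-(\bar\epsilon-2\alpha)(1-\chi)+\frac\alpha J+\frac{\bar\epsilon}{J^2}\\&\le-\alpha+\frac{\bar\epsilon}J.\end{aligned}$$
The last step uses $\bar\epsilon>2\alpha$ and $J\ge2$. There are at most $(J+1)^2$ pairs $(j,\kappa)$.

Finally, $\xi_k$ misses the core with probability at most $N\delta=e^{-\bar\epsilon n}$. Since $r+f/\beta\le\pi\beta$, inequality (14) bounds the contribution of this event by
$$K_0e^{(\pi\alpha\beta-\bar\epsilon)n}\le K_0e^{-\pi\alpha n}.$$
Adding the contributions proves the lemma. ∎

## Appendix D: Proof of Theorem 1

We have $s(kn)/s((k+1)n)\le e^{\eta n}$. By the spectral radius formula, for large $n$ the block of $\tilde A_k$ containing coordinate $p$ has sup-norm operator norm at most
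$$e^{(\lambda_p+2\eta)n}=e^{(1-\eta)a_pn}.$$
Hence $D(\tilde A_k\xi)\le D(\xi)+1-\eta$ for every $\xi$.

The potential can be written as
$$\Phi(\xi)=\max\{\ell,\ (1+1/\beta)D(\xi-c)-\ell/\beta\}.$$
Let $\Phi$ be the potential of $\xi_k$ just before Step 6. This formula shows that the potential of $\tilde A_k\xi_k$ after Step 6 is at most $\max\{\Phi+1-\eta,0\}$. The new level is nonnegative. By (9) and (11), replacing $\tilde A_k\xi_k$ by $\xi_{k+1}$ multiplies $L$ by at most $K_0$.

Let $L_k$ be the value of $L(\xi_k)$ before the first turn that uses block $k$. Apply Lemma 3 to all the turns, whose shares sum to one. This gives
$$\mathbb EL_{k+1}\le K_0K_1^Ve^{-n(\alpha\eta-\bar\epsilon/J)}\,\mathbb EL_k+K_0.$$
By (5), the coefficient is at most $1/2$ for large $n$. Since $L_0=1$, we obtain $\mathbb EL_k\le2K_0$ for all $k$.

At these times $\Phi(\xi_k)\ge\max\{D(\xi_k-c_k),0\}$. Since $\alpha=q\max_pa_p$,
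$$\|\xi_k-c_k\|_\infty^q\le L_k.$$

Step 1 predicts fewer than $2n$ rounds ahead. The prediction error in block $k+1$, including the stable part and the disturbances, therefore satisfies
$$\|\hat y_i(t)-y_i(t)\|\le K's(t)\big(1+\|\xi_k-c_k\|_\infty\big)$$
for a constant $K'$. In block $0$ the error is $O(s(t))$ directly.

Take $q$-th moments, use the Lipschitz continuity of $x^*$, and take the smallest $\eta$ over the groups. This proves the tracking bound. The regret bound follows from (2). ∎

## Appendix E: Proof of Theorem 2

In this appendix, $\epsilon=\epsilon_g$, $\alpha=q\Lambda$, and $N$ is the dimension of the subspace $\mathcal X$ in the theorem. Since $\epsilon_q^*>\epsilon>0$, both $h$ and $\Lambda$ are positive. On $\mathcal X$ we have $|\det A|=e^h$.

**1. From actions to state estimates.** For $\theta\in\mathcal X$, let $X(\theta)$ be the list of equilibria in $N$ consecutive rounds starting from state $\theta$. Detectability and Assumption 3 give $\|X(\theta)-X(\theta')\|\ge c_0\|\theta-\theta'\|$ for some $c_0>0$.

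Choose $\hat\theta(t)$ from a countable dense subset of $\mathcal X$ to minimize, up to an additive error of one, the distance between $X(\hat\theta(t))$ and $(x(t),\dots,x(t+N-1))$. Then
$$\|\hat\theta(t)-\theta(t)\|\le\frac1{c_0}\Big(1+2\sum_{s<N}\|x(t+s)-x^*(t+s)\|\Big).$$
This estimate depends only on data from rounds before $t+N$. Suppose that the first claim of the theorem fails. Then
$$\mathbb E\|\hat\theta(t)-\theta(t)\|^q\le e^{o(t)}.\tag{15}$$

**2. Spliced inputs.** Fix $\chi\in(0,1)$ with $\epsilon(1-\chi)<\alpha$, and put $t_1=\lfloor\chi t\rfloor$. Let $u,v$ be independent and uniform on the unit ball of $\mathcal X$.

We consider three joint laws of $(u,v)$ and the output, denoted $\mathbb P^{vv}$, $\mathbb P^{vu}$ and $\mathbb P^{uu}$. Before round $t_1+N$, the group's data come from the trajectory named by the first superscript. Afterwards they come from the trajectory named by the second.

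The two trajectories separate at rate $\Lambda$. Indeed, if $\xi$ is a unit left eigenvector of $A|_{\mathcal X}$ for an eigenvalue of largest modulus, then $\|A^t(u-v)\|\ge e^{\Lambda t}|\xi^*(u-v)|$. The last factor is almost surely nonzero. So there is $c_1>0$ with
$$\mathbb P\big[\|A^t(u-v)\|>2c_1e^{\Lambda t}\big]\ge7/8\quad\text{for all }t.\tag{16}$$

Define the events
$$\mathcal N=\{\|\hat\theta(t_1)-A^{t_1}v\|\le M_t\},\qquad\mathcal F_v=\{\|\hat\theta(t)-A^tv\|>c_1e^{\Lambda t}\},$$
and define $\mathcal F_u$ in the same way. By (15) and Markov's inequality, we can choose $M_t=e^{o(t)}$ so that
$$\mathbb P^{vv}(\mathcal N)\ge7/8,\qquad\mathbb P^{vv}(\mathcal F_v)=\mathbb P^{uu}(\mathcal F_u)\le e^{-\alpha t+o(t)}.$$

**3. The algorithm cannot leave $v$ quickly.** Causality gives $\mathbb P^{vu}(\mathcal N)\ge7/8$. The inputs $vv$ and $vu$ differ in at most $t-t_1$ rounds before round $t+N$. Privacy therefore gives
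$$\mathbb P^{vu}(\mathcal F_v)\le e^{\epsilon(t-t_1)-\alpha t+o(t)}\to0.$$
On the event in (16), if $\mathcal F_v$ fails then $\mathcal F_u$ holds. Hence $\mathbb P^{vu}(\mathcal N\cap\mathcal F_u)\ge1/2$ for large $t$.

**4. Comparison with $u$.** The inputs $vu$ and $uu$ differ in at most $t_1+N$ rounds, so
$$\mathbb P^{uu}(\mathcal N\cap\mathcal F_u)\ge\tfrac12e^{-\epsilon(t_1+N)}.$$
Under $\mathbb P^{uu}$, the vector $v$ is independent of $u$ and the output. Given these, $\mathcal N$ confines $v$ to a set of relative volume at most $M_t^Ne^{-ht_1}$. Thus
$$\mathbb P^{uu}(\mathcal N\cap\mathcal F_u)\le M_t^Ne^{-ht_1}e^{-\alpha t+o(t)}.$$
Comparing exponents gives $(\epsilon-h)\chi\ge\alpha$. In particular, $\epsilon>h+\alpha$.

Now let $\chi$ decrease to $1-\alpha/\epsilon$. We obtain
$$\epsilon^2-(h+2\alpha)\epsilon+h\alpha\ge0.$$
This quadratic is negative at $\epsilon=h$, and its larger root is (1). Hence $\epsilon\ge\epsilon_q^*$, a contradiction.

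**5. Boundedness in probability.** If the tracking error were bounded in probability, a constant $M_t=M$ would give $\mathbb P^{vv}(\mathcal N)\ge1/2$. But
$$\mathbb P^{vv}(\mathcal N)\le e^{\epsilon(t_1+N)}\,\mathbb P^{uu}(\mathcal N)\le e^{\epsilon(t_1+N)}M^Ne^{-ht_1},$$
which tends to zero when $\epsilon<h$. ∎

## Appendix F: Proof of Theorem 3

Agent $i$ has $\pi\bar\epsilon<\epsilon_i$. Appendix C verifies the hypotheses of Lemma 1 without any assumption on the data. For large $n$, each move of agent $i$ is therefore $\epsilon_i$-private in its block of data, for every box and every grid. Averaging over the grid preserves this property.

The probability of a finite sequence of moves is the product of their conditional probabilities. The box at each turn is determined by the earlier moves. Replacing one $y_i(t)$ thus changes only one factor, by a ratio of at most $e^{\epsilon_i}$.

The inequality extends to all events by the monotone class theorem. All relayed messages and all actions are functions of the moves, and their timing does not depend on the data. ∎

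## Appendix G: Proof of Theorem 4

**Sufficiency.** Fix $\gamma\in(0,1/8)$ and a group. Since $h_{\rm top}(\varphi_g)\le\epsilon_g$, for large $n$ there is a list of at most $e^{(1-4\gamma)\epsilon_gn}$ orbits with the following property. Every orbit stays within $\gamma$ of a listed orbit for $\lfloor(1-5\gamma)n\rfloor$ rounds.

Encode each listed orbit by a tuple with one symbol per member. Member $i$ uses an alphabet of size $\lceil e^{(1-4\gamma)\epsilon_in}\rceil$.

Each observation in block $k$ determines the state at time $(k+2)n$. It therefore determines the first listed orbit that approximates the orbit of that state, and hence member $i$'s symbol. Let $\mathcal C_v$ consist of the words in which every entry determines the symbol $v$, discarding empty sets. Words from different sets agree nowhere.

Apply Lemma 1 with $J=1$, $\varrho=\gamma$, $\epsilon_0=(1-\gamma)\epsilon_i$ and $u_0(v)=v$. Its size condition holds because $(1-\gamma)(1-3\gamma)>1-4\gamma$. For large $n$, the rule is $\epsilon_i$-private. By (7) and (8), it returns the correct symbol with probability tending to one.

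For $n>2\Delta$, all symbols reach everyone before block $k+2$. In that block the agents play the equilibria of the decoded orbits. If decoding fails, they use an arbitrary listed orbit. The regret per round is bounded, so for large $n$,
$$\mathbb ER(T)\le K(\gamma T+n)\quad\text{for all }T,$$
with $K$ independent of $\gamma$ and $n$.

Take $\gamma_l\to0$, with corresponding block lengths $n_l$. Run these schemes on consecutive intervals, where interval $l$ has length at least $l\,n_{l+1}$. The total regret is $o(T)$. Each observation is used in at most one selection, so privacy follows as in Appendix F.

**Necessity.** Suppose that $\epsilon_g<h_{\rm top}(\varphi_g)$, and fix the initial states of the other groups. The variational principle gives an invariant law for $\theta_g$, a finite-valued map $P$, and $h'>\epsilon_g$ such that the labels $P(\varphi_g^t\theta_g)$ for $t<T$ have joint entropy at least $h'T$.

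By (2) and Assumption 3, sublinear regret yields estimates of $\varphi_g^t\theta_g$ from the actions, with average squared error tending to zero. The level sets of $P$ contain compact subsets whose total measure is arbitrarily close to one. These subsets are at positive distances from each other. Hence the actions predict the labels with average error probability tending to zero.

By Fano's inequality, the mutual information between $\theta_g$ and the first $T$ action profiles is at least $h'T-o(T)$. However, privacy bounds by $e^{\epsilon_gT}$ the likelihood ratio of these actions under any two initial states. The mutual information is therefore at most $\epsilon_gT$, a contradiction. ∎

## Appendix H: Proof of Corollary 1

Write $\theta=\theta^{\rm o}+\theta^{\rm c}$, where $\theta^{\rm o}$ is the uncontrolled trajectory and $\theta^{\rm c}$ is the response to the controls. For a fixed message sequence, $\theta^{\rm c}$ is fixed. Adding or subtracting $C_i\theta^{\rm c}$ then preserves adjacency. Since the alphabets are countable, privacy can be checked one finite message sequence at a time. It is therefore preserved in passing between the controlled and uncontrolled problems.

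Above the threshold, apply Algorithm 1 to $y_i-C_i\theta^{\rm c}$ to obtain estimates $\hat\theta^{\rm o}$. Choose a gain $\Gamma$ such that $A+B_0\Gamma$ is stable, and set $u=\Gamma(\hat\theta^{\rm o}+\theta^{\rm c})$. Every agent can compute this control, and
$$\theta(t+1)=(A+B_0\Gamma)\theta(t)+B_0\Gamma\big(\hat\theta^{\rm o}(t)-\theta^{\rm o}(t)\big)+w(t).$$
The estimates of Appendix D show that the input to this stable recursion has bounded $q$-th moment. So does $\theta(t)$, by Minkowski's inequality for $q\ge1$ and subadditivity for $q<1$.

Conversely, suppose that $\theta(t)$ has uniformly bounded $q$-th moment. Then $-\theta^{\rm c}(t)$ is a causal private estimate of $\theta^{\rm o}(t)$, and its projection onto $\mathcal X$ satisfies (15). Appendix E gives $\sum_i\epsilon_i\ge\epsilon_q^*(A)$. ∎
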